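# The Minimax Price of Semi-pessimism in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-pessimistic reinforcement learning (RL) imputes missing rewards with conservative pseudo labels and passes them to an ordinary planner. It is designed for semi-coverage, where the labeled data cover the optimal policy with coefficient $B^*$, and the pooled data cover every policy with coefficient $B$. We ask how small the regret can be under the best choice of labels, and whether $B$ stops mattering once unlabeled data are unlimited. We determine the minimax regret up to absolute constants. With $n_L$ labeled observations, it is $\sqrt{B^*B\log N/n_L}$ for reward classes of size $N\ge B^2$, and $\sqrt{B^*p\min\{p,\log B\}/n_L}$ for $p$-dimensional linear rewards with $B$, $p$ and $n_L$ sufficiently large. Thus $B$ does not disappear, although it does for fully pessimistic methods. Both rates are attained by penalizing a variance instead of a standard error. For general classes, we learn this variance in one pass over the unlabeled data, with no density ratio model and no structural condition on the class. Pseudo labels built without the unlabeled data can require exponentially more labeled observations.

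## 1 Introduction

Offline RL learns a policy from a fixed collection of transitions. In many applications, states and actions are recorded automatically, whereas rewards require a separate and costly measurement. The data then consist of a small labeled part and a large unlabeled part. A convenient strategy is to impute the rewards and run an existing RL algorithm. However, that algorithm seeks out the state-action pairs where the imputed reward is too high, so the imputation must be conservative.

Our motivation comes from Zhu et al. (2025), who formalized this strategy as *semi-pessimism*. They penalize the uncertainty of the reward alone, and assume that the labeled data cover the optimal policy while the pooled data cover all policies. In the limit of infinite unlabeled data, their regret bound involves only the first coverage coefficient and the distance between the reward and its pseudo label. This leaves open what regret pseudo labels can actually achieve, and whether the simplicity of semi-pessimism is free in that limit.

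Three lines of work are relevant. The first imputes or penalizes pointwise (Konyushkova et al., 2020; Jin et al., 2021; Yu et al., 2022; Hu et al., 2023). For nonlinear classes, guarantees of this type involve a worst-case pointwise width (Di et al., 2024), which need not be small when the reward is easy to estimate. The second computes a separate pessimistic value for each policy (Xie et al., 2021; Zanette et al., 2021; Uehara and Sun, 2022; Li et al., 2022, 2023); see Jiang and Xie (2025) for a review. It avoids the pointwise width, but gives up the ordinary planner. The third uses unlabeled test points to decide where a predictor should abstain (Goldwasser et al., 2020; Kalai and Kanade, 2021). We borrow from it the idea that unlabeled data can identify which disagreements among plausible models matter.

In this article, we characterize the best regret attainable by pseudo labeling under semi-coverage. First, we propose a labeling method for an arbitrary finite reward class, whose regret depends only on the two coverage coefficients and the logarithm of the class size. To our knowledge, no earlier pointwise penalty has such a guarantee. Second, for linear rewards, we replace a factor $\sqrt p$ in the existing bound with $\sqrt{\log B}$ whenever the latter is smaller. Third, we prove matching lower bounds for all pseudo labels, even with unlimited unlabeled data and an exact planner. Finally, we show that unlabeled data can reduce the number of labels needed from polynomial to logarithmic in the class size.

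Section 2 sets up the problem. Section 3 develops the method, and Section 4 gives the regret analysis. Section 5 discusses an extension and the limitations. All proofs are in the Appendix.

## 2 Problem Setup and Semi-pessimistic Principle

### 2.1 Problem setup

Consider a Markov decision process with a finite set $\mathcal X$ of state-action pairs, transition function $\mathcal P$, initial distribution $\rho_0$ and discount factor $\gamma$. The action set may depend on the state. Observed rewards lie in $[0,1]$ and have mean $R(x)$ at $x\in\mathcal X$. None of our bounds depends on $|\mathcal X|$.

Write $\langle d,f\rangle=\sum_x d(x)f(x)$. Let $d^\pi$ be the normalized discounted visitation distribution of a stationary policy $\pi$ started from $\rho_0$. Its return is $J(\pi)=\langle d^\pi,R\rangle/(1-\gamma)$. With $\pi^*$ an optimal policy, we evaluate an estimated policy by the normalized regret
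$$\mathrm{Reg}(\widehat\pi)=(1-\gamma)\,\mathbb E[J(\pi^*)-J(\widehat\pi)]\in[0,1].$$

The labeled data $\mathcal L$ consist of $n_L$ independent pairs $X_i\sim d_L$, with their rewards $Y_i$ and next states. The unlabeled data $\mathcal U$ are independent of $\mathcal L$, and consist of $n_U\ge1$ independent pairs $X'_t\sim d_U$ with their next states. Put $n=n_L+n_U$, and let $d_D=(n_Ld_L+n_Ud_U)/n$ be the pooled distribution. These distributions are unknown. We write $\|f\|_{d}^2=\langle d,f^2\rangle$ and $\|f\|_{\mathcal L}^2=n_L^{-1}\sum_if(X_i)^2$.

### 2.2 The semi-pessimistic principle and current challenges

A *labeler* is a possibly randomized map from $\{(X_i,Y_i)\}$ and $\{X'_t\}$ to a function $\widetilde R:\mathcal X\to\mathbb R$. It may know the reward model, $\rho_0$, $\gamma$ and the coverage coefficients. It does not use the transitions, which are left to the *planner*. Given an estimate $\widehat{\mathcal P}$, the planner returns the policy $\widehat\pi$ that is greedy for the optimal Q-function of $(\widehat{\mathcal P},\widetilde R)$, with ties broken by a fixed order of the actions. The planner is *exact* if $\widehat{\mathcal P}=\mathcal P$. This definition includes the semi-pessimistic pseudo labels (SPL) of Zhu et al. (2025), plain reward imputation, minimal-reward imputation (Yu et al., 2022), and the pointwise labels of Hu et al. (2023).

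Zhu et al. (2025) require *pointwise validity*, namely $\mathbb P\{\widetilde R(x)>R(x)\}\le\alpha$ for each $x$. They bound the regret through $\alpha$ and the width $\|R-\widetilde R\|_{d_L}$. This approach faces two challenges.

First, pointwise validity does not by itself remove the dependence on coverage of the other policies. Take one state and actions $0,\dots,K$, with $R(0)=1/2$ and $R(a)=0$ otherwise. Let $d_L$ be concentrated on action $0$, and let $d_U$ be uniform. Let $\widetilde R=R$, except that one uniformly chosen nonzero action receives the label $1$. Then $\alpha=1/K$ and the width is zero, yet an exact planner has normalized regret $1/2$. Hence the term $2\alpha R_{\max}/(1-\gamma)^2$ in their Theorem 2 does not follow from pointwise validity. Their argument moves a supremum over policies outside an expectation, although the selected policy depends on the labels.

Second, pointwise validity can force a large width. Let $d_L$ be uniform on $N$ points. Suppose the rewards are noiseless, and $R$ is either the constant $1$ or one of the functions $1-\mathbb I_{\{x\}}$. The data distributions under $1$ and under $1-\mathbb I_{\{x\}}$ are within total variation $n_L/N$. So, when $R=1$, a valid labeler has $\widetilde R(x)\le0$ with probability at least $1-\alpha-n_L/N$ at every $x$. Its width stays constant until $n_L$ is of order $N$, regardless of $n_U$.

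## 3 Variance-penalized Pseudo Labeling

### 3.1 Our proposal: key idea

We drop pointwise validity and control overestimation on average over the pooled data. Given an estimator $\widehat R$ and a positive function $V$, we use the label $\widehat R-\lambda V$. Its overestimation satisfies
$$(\widehat R-\lambda V-R)_+\le\frac{(\widehat R-R)^2}{4\lambda V}.\tag{1}$$
Thus $V$ has two tasks. It should be small on average under $d_L$, so that the optimal policy is penalized little. It should also make $(\widehat R-R)^2/V$ bounded on average under $d_D$, so that no policy is overvalued much.

To see how both can hold, take $V=\eta+\sum_fw(f)(f-\widehat R)^2$, where $w$ is a distribution on the rewards that fit the labeled data. The first task is then accomplished for every $w$. Now choose $w$ to maximize $\langle d_U,\log V\rangle$. The first-order condition gives $\langle d_U,(f-\widehat R)^2/V\rangle\le1$ for every candidate $f$, including the true one. This is the optimality condition of a log-optimal portfolio (Cover, 1984).

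We call the method *variance-penalized pseudo labeling* (VPL). Variance penalties have been used empirically with reward ensembles (Coste et al., 2024), and inverse-count bonuses appear in online RL (O'Donoghue, 2021; Lee and Oh, 2025). What is new here is the weighting of the ensemble and the guarantee it yields.

### 3.2 Coverage conditions

We use the population form of the condition of Zhu et al. (2025).

**Assumption 1 (Semi-coverage).** (a) $d^{\pi^*}\le B^*d_L$. (b) $d^\pi\le Bd_D$ for every policy $\pi$.

No relation between $d_U$ and $d_L$ is imposed. In particular, the planner may reach pairs whose reward is never observed.

### 3.3 Semi-supervised uncertainty quantification

Let $\mathcal F$ be a class of at most $N$ functions from $\mathcal X$ to $[0,1]$, with $N\ge2$. Put $\varepsilon^2=\log N/n_L$, and let $\widehat R$ be the least squares estimator in $\mathcal F$. Define
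$$\omega_f=1+\|f-\widehat R\|_{\mathcal L}^2/\varepsilon^2,\qquad h_f=(f-\widehat R)^2/\omega_f .$$
Dividing by $\omega_f$ discounts implausible rewards, so no confidence set or significance level is needed. We learn the weights with a variant of the Soft-Bayes update (Orseau et al., 2017).

**Algorithm 1 (Semi-supervised variance).** The input is a family of functions $h_f:\mathcal X\to[0,1]$ and a number $\eta>0$.

1. Let $w_1$ be uniform on the family.
2. For $t=1,\dots,n_U$, set $V_t=\eta+\sum_fw_t(f)h_f$, and update
$$w_{t+1}(f)\propto w_t(f)\left\{1+\eta\,\frac{h_f(X'_t)}{V_t(X'_t)}\right\}.$$
3. Output $V=n_U^{-1}\sum_{t=1}^{n_U}V_t$.

The next lemma shows that this function accomplishes both tasks.

**Lemma 1.** *Suppose $R\in\mathcal F$, and run Algorithm 1 with the above $h_f$ and $\eta=\varepsilon^2$. Then, for any $d_L$ and $d_U$,*
$$\mathbb E\langle d_L,V\rangle\le7\varepsilon^2,\qquad \mathbb E\big\langle d_D,(\widehat R-R)^2/V\big\rangle\le13.$$

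### 3.4 Two pseudo labeling algorithms

**Algorithm 2 (VPL for a finite class).** Compute $\widehat R$ and $V$ as in Lemma 1. Pass $\widetilde R=(\widehat R-\lambda V)_+$ to the planner.

For a linear model with features $g:\mathcal X\to\mathbb R^p$, a suitable variance is available in closed form.

**Algorithm 3 (VPL for a linear class).**

1. Let $G=\sum_ig(X_i)g(X_i)^\top$, with pseudoinverse $G^+$. Set $\widehat R=g^\top G^+\sum_ig(X_i)Y_i$.
2. Set $V(x)=g(x)^\top G^+g(x)$ if $g(x)$ is in the range of $G$, and $V(x)=\infty$ otherwise.
3. If $V(x)\le1$, let $\widetilde R(x)$ be $\widehat R(x)-\lambda V(x)$ clipped to $[0,1]$. Otherwise, let $\widetilde R(x)=0$. Pass $\widetilde R$ to the planner.

## 4 Regret Analysis

### 4.1 Regularity conditions

Apart from semi-coverage, we only need a correctly specified reward model.

**Assumption 2 (Realizability).** Either (a) $R\in\mathcal F$, or (b) $R=g^\top\theta^*$ for some $\theta^*\in\mathbb R^p$.

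In case (b), the transitions need not be linear, and we impose no norm or eigenvalue condition. Let $\mathrm{TV}(x)$ be the total variation distance between $\mathcal P(\cdot|x)$ and $\widehat{\mathcal P}(\cdot|x)$. The planner's error enters through
$$\mathcal T=\frac{2\gamma}{1-\gamma}\big\{B\,\mathbb E\|\mathrm{TV}\|_{d_D}^2\big\}^{1/2}.$$
The estimate $\widehat{\mathcal P}$ may be computed from the same data as the labels.

### 4.2 Main theorems

We begin with the upper bounds.

**Theorem 1 (Regret for a finite class).** *Suppose Assumptions 1 and 2(a) hold. Then Algorithm 2 with $\lambda=\varepsilon^{-1}\sqrt{B/B^*}$ satisfies*
$$\mathrm{Reg}(\widehat\pi)\le14\sqrt{\frac{B^*B\log N}{n_L}}+\mathcal T.$$

The first term is the cost of labeling. It balances the penalty charged to $\pi^*$, of order $\lambda B^*\varepsilon^2$, against the overestimation the planner can exploit, of order $B/\lambda$. If the coefficients are unknown, $\lambda=1/\varepsilon$ gives $O\{(B^*+B)\varepsilon\}$ instead. The second term is the cost of estimating the transitions. It has the same form as in Zhu et al. (2025), and is zero for an exact planner.

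**Theorem 2 (Regret for a linear class).** *Suppose Assumptions 1 and 2(b) hold, and let $\ell=\min\{p,\log(2B)\}$. Then Algorithm 3 with $\lambda=\frac14\sqrt{\ell n_L/(B^*p)}$ satisfies*
$$\mathrm{Reg}(\widehat\pi)\le4\sqrt{\frac{B^*p\,\ell}{n_L}}+\mathcal T.$$

Here $B$ acts as the effective number of comparisons made by the planner. A simultaneous confidence band would cost $\sqrt p$, and semi-coverage lowers this to $\sqrt{\log(2B)}$.

In both theorems, $B$ appears in a term that does not decrease with $n_U$. The next theorem shows that this is unavoidable.

**Theorem 3 (Lower bounds).** *There are absolute constants $c,C_0>0$ with the following property. Let $\gamma\in[1/2,1)$, $B^*\ge4$ and $n_U\ge n_L$, and let the planner be exact. In each case below, there is a reward class such that every labeler of the stated kind incurs the stated regret on some instance satisfying Assumptions 1 and 2.*

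*(a) If $B\ge512$ and $N\ge B^2$, there is a class of size at most $N$ on which every labeler has*
$$\mathrm{Reg}(\widehat\pi)\ge c\min\Big\{1,\sqrt{B^*B\log N/n_L}\Big\}.$$

*(b) If $B,p\ge C_0$ and $n_L\ge B^*p^2$, there is a $p$-dimensional linear class on which every labeler has*
$$\mathrm{Reg}(\widehat\pi)\ge c\sqrt{B^*p\min\{p,\log B\}/n_L}.$$

*(c) If $B=18$ and $N\ge2^{18}$, there is a class of size at most $N$ on which every labeler that ignores $\mathcal U$ has*
$$\mathrm{Reg}(\widehat\pi)\ge c\min\Big\{1,\sqrt{B^*N^{1/2}/n_L}\Big\}.$$

*Parts (a) and (b) remain true if the labeler is told $d_U$.*

The labels in Theorem 3 may be randomized and unbounded, and need not estimate the reward. In the hard instances, a labeler must rank almost all low-reward destinations below a typical destination. We choose the reward class so that any one ranking does this for only an exponentially small fraction of the class.

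For a given class, define the minimax regret of pseudo labeling as the infimum over labelers of the largest regret over instances satisfying Assumptions 1 and 2, with an exact planner. Let $\mathfrak M_N$ and $\mathfrak M^{\rm lin}_p$ be its suprema over classes of size at most $N$ and over $p$-dimensional linear classes. Theorems 1 to 3 immediately give the following.

**Corollary 1.** *Under the conditions of Theorem 3(a) and 3(b), respectively, and up to absolute constants,*
$$\mathfrak M_N\asymp\min\Big\{1,\sqrt{\frac{B^*B\log N}{n_L}}\Big\},\qquad \mathfrak M_p^{\rm lin}\asymp\sqrt{\frac{B^*p\min\{p,\log B\}}{n_L}}.$$

### 4.3 Analytic comparison to existing solutions

The first comparison is with labels computed from $\mathcal L$ alone. These include plain imputation, minimal-reward imputation, and the pointwise minimum over any confidence set built from $\mathcal L$. By Theorem 3(c), all of them can need $n_L\gtrsim\sqrt N$ to reach a small constant regret, even when $B^*=4$ and $B=18$. By Theorem 1, VPL needs only $O(\log N)$ labels. This parallels the necessity of unlabeled data in selective classification (Goldwasser et al., 2020).

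The second is with provable data sharing (Hu et al., 2023). Its reward term is of order $\sqrt{p^2/(C^\dagger n_L)}$ up to a logarithm, where $1/C^\dagger$ is a feature-based counterpart of $B^*$. That result does not assume Assumption 1(b). Theorem 2 shows that this assumption saves a factor $\sqrt{p/\log B}$ when $\log B<p$, and Theorem 3(b) shows that no labeler saves more.

The third is with SPL. Its analysis leaves the width unspecified for general classes, and Section 2.2 shows that the width can be constant. Its use of $\mathcal U$ reduces the asymptotic variance of a linear fit. VPL uses $\mathcal U$ to decide where to be pessimistic, and attains the optimal rate.

The last is with full pessimism, which lets the worst-case reward depend on the policy. With known transitions, it has regret $O(\sqrt{B^*\log N/n_L})$ and $O(\sqrt{B^*p/n_L})$ in our two settings. These are standard bounds in the style of Xie et al. (2021) and Zanette et al. (2021), and Appendix A.7 gives a short derivation. Our hard instances do not grow with $n_U$, so their transitions are recovered as $n_U\to\infty$. Hence, with unlimited unlabeled data, semi-pessimism can require order $B$ times as many labels as full pessimism for general classes, and order $\min\{p,\log B\}$ times as many for linear classes.

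## 5 Discussions

Our results suggest that, for pseudo labeling, semi-coverage with coefficients $(B^*,B)$ is worth as much as full coverage by the labeled data with coefficient $B^*B$. This holds beyond squared error. If $d^\pi\le Cd_L$ for all $\pi$, Hölder's inequality shows that plain imputation with $L^q(d_L)$ error $\delta$ has regret at most $2C^{1/q}\delta$. VPL matches this order with $C=B^*B$.

**Theorem 4 (Regret under higher moments).** *Suppose Assumption 1 holds, and let $q\ge2$ and $\delta>0$. Condition on $\mathcal L$. Suppose we have $\widehat R:\mathcal X\to[0,1]$ and a set $\mathcal C\subseteq\mathcal F$ containing $R$, with $\langle d_L,|f-\widehat R|^q\rangle\le\delta^q$ for all $f\in\mathcal C$. Suppose $n_U\ge\delta^{-q}\log N$. Run Algorithm 1 on $h_f=|f-\widehat R|^q$, $f\in\mathcal C$, with $\eta=\delta^q$. Put $\Lambda=(B^*B)^{1/q}\delta$ and $\widetilde R=\{\widehat R-(BV/\Lambda)^{1/(q-1)}\}_+$. Then $\mathrm{Reg}(\widehat\pi)\le6\Lambda+\mathcal T$.*

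The factor $(B^*B)^{1/q}$ is sharp for every $q\ge2$, as Appendix A.6 shows.

Our analysis has several limitations. It assumes independent observations and a correct reward model. Algorithm 1 enumerates the class, so Theorem 1 is a statistical guarantee and not a computational one, and we have not studied the method numerically. We also do not determine the minimax rate when $N<B^2$.

## Appendix A Proofs

### A.1 Notations

Write $d^*=d^{\pi^*}$, $\widehat d=d^{\widehat\pi}$, $\psi=\widehat R-R$ and $\xi_i=Y_i-R(X_i)$. Given the $X_i$, the $\xi_i$ are independent and centered, have variance at most $1/4$, and satisfy $\mathbb Ee^{s\xi_i}\le e^{s^2/8}$ by Hoeffding's lemma.

For any labels with values in $[0,1]$, we have
$$\mathrm{Reg}(\widehat\pi)\le\mathbb E\langle d^*,R-\widetilde R\rangle+\mathbb E\langle\widehat d,\widetilde R-R\rangle+\mathcal T.\tag{2}$$
Indeed, the exact decomposition has third term $\mathbb E\langle d^*-\widehat d,\widetilde R\rangle$. Let $W^\pi\in[0,(1-\gamma)^{-1}]$ be the value function of $\pi$ under $(\widehat{\mathcal P},\widetilde R)$. Averaging its Bellman equation over $d^\pi$ gives
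$$\langle d^\pi,\widetilde R\rangle-(1-\gamma)\mathbb E_{\rho_0}W^\pi=\gamma\langle d^\pi,(\mathcal P-\widehat{\mathcal P})W^\pi\rangle.$$
The right side is at most $\gamma(1-\gamma)^{-1}\sqrt B\|\mathrm{TV}\|_{d_D}$ in absolute value. Applying this to $\pi^*$ and $\widehat\pi$, and using $W^{\pi^*}\le W^{\widehat\pi}$, yields (2).

### A.2 Proof of Lemma 1

We first record two standard least squares bounds. Both use the fact that $\mathbb E\max_{j\le J}Z_j\le\log J$ whenever $\mathbb Ee^{Z_j}\le1$ for each $j$.

Let $M_f=\sum_i\{4\xi_i(f-R)(X_i)-(f-R)^2(X_i)\}$. Optimality of $\widehat R$ gives $n_L\|\psi\|_{\mathcal L}^2\le2\sum_i\xi_i\psi(X_i)$, and so $n_L\|\psi\|_{\mathcal L}^2\le\max_fM_f$. Hoeffding's lemma gives $\mathbb Ee^{M_f/2}\le1$.

Next, define
$$\Xi=\max_{f,f'\in\mathcal F}\{\|f-f'\|_{d_L}^2-2\|f-f'\|_{\mathcal L}^2\}\ge0.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, each pair satisfies $\mathbb E\exp\{\frac{n_L}2\|f-f'\|_{d_L}^2-n_L\|f-f'\|_{\mathcal L}^2\}\le1$. Therefore
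$$\mathbb E\|\psi\|_{\mathcal L}^2\le2\varepsilon^2,\qquad\mathbb E\,\Xi\le4\varepsilon^2,\qquad\mathbb E\|\psi\|_{d_L}^2\le8\varepsilon^2.\tag{3}$$

For every $f$, we have $\langle d_L,h_f\rangle\le(2\|f-\widehat R\|_{\mathcal L}^2+\Xi)/\omega_f\le2\varepsilon^2+\Xi$. Because $V-\varepsilon^2$ is a convex combination of the $h_f$, the first claim follows from (3).

We now analyze Algorithm 1 for a general family of at most $N$ functions and a general $\eta$. Fix $f$, and put $y_t=\eta h_f(X'_t)/V_t(X'_t)\in[0,1]$. The normalizing constant in the update is $1+\eta\{V_t(X'_t)-\eta\}/V_t(X'_t)\le e^\eta$. Since $1+y\ge2^y$ on $[0,1]$,
$$1\ge w_{n_U+1}(f)\ge N^{-1}e^{-\eta n_U}2^{\sum_ty_t}.$$
Thus $\sum_th_f(X'_t)/V_t(X'_t)\le(n_U+\eta^{-1}\log N)/\log2$. Given $\mathcal L$, the function $V_t$ is independent of $X'_t$. Moreover, $1/V\le n_U^{-1}\sum_t1/V_t$ by convexity. It follows that
$$n_U\,\mathbb E\big[\langle d_U,h_f/V\rangle\mid\mathcal L\big]\le\frac{n_U+\eta^{-1}\log N}{\log2}.\tag{4}$$

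For $\eta=\varepsilon^2$, the right side of (4) is $n/\log2$. Take $f=R$, and note that $\psi^2=\omega_Rh_R$, $V\ge\varepsilon^2$ and $\mathbb E\omega_R\le3$. Then
$$\mathbb E\langle d_D,\psi^2/V\rangle\le\frac{\mathbb E\|\psi\|_{d_L}^2}{\varepsilon^2}+\frac{\mathbb E\omega_R}{\log2}\le8+\frac3{\log2}\le13.\qquad\square$$

### A.3 Proofs of Theorems 1 and 2

**Theorem 1.** We have $R-\widetilde R\le|\psi|+\lambda V$. Assumption 1(a), the Cauchy–Schwarz inequality, (3) and Lemma 1 give
$$\mathbb E\langle d^*,R-\widetilde R\rangle\le\sqrt{8B^*}\,\varepsilon+7\lambda B^*\varepsilon^2.$$
Since $R\ge0$, we also have $\widetilde R-R\le(\psi-\lambda V)_+$. The inequality $\widehat d\le Bd_D$ holds for every realization of the data. Hence (1) and Lemma 1 give $\mathbb E\langle\widehat d,\widetilde R-R\rangle\le13B/(4\lambda)$. Substitute these bounds in (2), and use $B\ge1$ and $\sqrt8+7+13/4<14$. $\square$

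**Theorem 2.** Put $\zeta=2B^*p/n_L$. If $\zeta>1$, the claimed bound exceeds one, so suppose $\zeta\le1$.

Add an independent point $X_0\sim d_L$ to the design. Its leverage in the enlarged design is $V(X_0)/\{1+V(X_0)\}$, read as $1$ when $V(X_0)=\infty$. The $n_L+1$ leverages are exchangeable and sum to at most $p$. As $\min(V,1)\le2V/(1+V)$, we obtain $\mathbb E\langle d^*,\min(V,1)\rangle\le\zeta$.

When $V(x)\le1$, we have $\psi(x)=\sum_ia_i\xi_i$, where $a_i=g(x)^\top G^+g(X_i)$ and $\sum_ia_i^2=V(x)$. Thus the conditional second moment of $\psi(x)$ given the design is at most $V(x)/4$. At such points,
$$R-\widetilde R\le|\psi|+\lambda V,\qquad \widetilde R-R\le(\psi-\lambda V)_+.$$
At all other points, $0\le R-\widetilde R\le1$. Consequently,
$$\mathbb E\langle d^*,R-\widetilde R\rangle\le\tfrac12\sqrt\zeta+(1+\lambda)\zeta.$$

We bound the second term of (2) in two ways. Given the design, Hoeffding's lemma gives $\mathbb E\exp\{8\lambda(\psi(x)-\lambda V(x))\}\le1$ when $V(x)\le1$. Therefore $\mathbb E\exp\{8\lambda(\widetilde R-R)(x)\}\le2$ at every $x$. Applying Jensen's inequality twice,
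$$\mathbb E\langle\widehat d,\widetilde R-R\rangle\le\frac1{8\lambda}\mathbb E\log\big\{B\langle d_D,e^{8\lambda(\widetilde R-R)}\rangle\big\}\le\frac{\log(2B)}{8\lambda}.$$

Alternatively, let $\Pi$ be the projection onto the column space of the design matrix. The vector $(a_i)$ lies in this space, so $|\psi|\le\sqrt V\|\Pi\xi\|$. This gives $\widetilde R-R\le\|\Pi\xi\|^2/(4\lambda)$ everywhere, and the right side has mean at most $p/(16\lambda)$.

The second term of (2) is thus at most $\ell/(8\lambda)$. As $\lambda=\sqrt{\ell/(8\zeta)}$, the first two terms of (2) sum to at most $\frac32\sqrt\zeta+\sqrt{\ell\zeta/2}$. Since $\ell\ge\log2$, this is at most $4\sqrt{\ell\zeta/2}$, as claimed. $\square$

### A.4 An auxiliary lemma

All three lower bounds follow from one construction. Let $Z$ be a finite set whose size is divisible by four, and let $u$ be uniform on $Z$. For each $\theta$ in a finite index set $\Theta$, take a function $r_\theta:Z\to[0,1]$ and distributions $u_\theta,v_\theta$ on $Z$. The two distributions will generate the good and the bad destinations, respectively.

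**Lemma 2.** *Let $B^*\ge4$ and $n_U\ge n_L$. Suppose that, for an integer $K\ge1$ and numbers $m\ge3$, $\kappa\ge1$ and $\Delta>0$, the following hold.*

*(i) For all $\theta$, $u_\theta\le2u$ and $v_\theta\le\kappa u$. Moreover, $r_\theta(z)\ge r_\theta(z')+\Delta$ whenever $u_\theta(z)v_\theta(z')>0$.*

*(ii) For every $T\subset Z$ with $u(T)=1/4$, the fraction of indices $\theta$ with $v_\theta(T)<1/K$ is at most $e^{-m}$.*

*(iii) For all $\theta$, $48\,n_L\|r_\theta-1/2\|_u^2\le B^*m$.*

*Then there is a space $\mathcal X\supset Z$, not depending on $n_U$, with the following property. Extend each $r_\theta$ by $1/2$ outside $Z$. Every labeler, even one told $d_U$, has regret at least $\gamma\Delta/20$ with an exact planner on some instance with $R\in\{r_\theta\}$ that satisfies Assumption 1 with $B=4(3+K\kappa)$. For labelers that ignore $\mathcal U$ and are not told $d_U$, one may take $B=2(K+1)$.*

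**Proof.** *Step 1: a random instance.* There are $M$ start states, each with actions $0,\dots,K$, and $\rho_0$ is uniform on them. The points of $Z$ and one further state $\bot$ are absorbing and have a single action.

Draw $\theta$ uniformly, and let the rewards be Bernoulli with mean $r_\theta$. Independently for each start state $s$, draw independent $z_{s,0}\sim u_\theta$ and $z_{s,1},\dots,z_{s,K}\sim v_\theta$, and an independent uniform permutation $\sigma_s$ of the actions. Action $\sigma_s(j)$ leads to $z_{s,j}$. By (i), the optimal action is $a_s=\sigma_s(0)$. Any other action at $s$ adds at least $\gamma\Delta/M$ to the normalized regret. Set
$$d_L=\tfrac1{B^*}\mathrm{Unif}\{(s,a_s)\}+\tfrac3{B^*}u+\big(1-\tfrac4{B^*}\big)\delta_\bot,\qquad d_U=\tfrac12\mathrm{Unif}\{(s,a)\}+\tfrac12u,$$
where $s$ ranges over the start states and $\delta_\bot$ is the point mass at $\bot$. Note that $d_U$ is the same in every instance.

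*Step 2: coverage.* Let $\mathcal G$ be the event that, for all $z\in Z$,
$$M^{-1}\#\{s:z_{s,0}=z\}\le3u(z),\qquad M^{-1}\#\{(s,j):z_{s,j}=z\}\le(3+K\kappa)u(z).$$
By (i) and the law of large numbers, $\mathbb P(\mathcal G)\to1$ as $M\to\infty$. On $\mathcal G$, the first inequality gives $d^*\le B^*d_L$. The second inequality, together with $d^\pi(s,a)\le1/M$, gives $d^\pi\le2(3+K\kappa)d_U$ for every $\pi$. Since $d_U\le2d_D$, Assumption 1 holds on $\mathcal G$.

*Step 3: some bad destinations are ranked highly.* Let $O$ be the labeler's input, including its random seed. Let $T=T(O)$ consist of the $|Z|/4$ points of $Z$ with the largest labels, with ties broken in a fixed way.

Let $P_\theta$ be the law of $O$ given $\theta$, averaged over the transitions. The law of the observed state-action pairs does not depend on $\theta$. Let $Q$ be the law obtained by replacing all rewards with fair coins. A Bernoulli($r$) variable has Kullback–Leibler divergence at most $4(r-1/2)^2$ from a fair coin. So (iii) gives
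$$\mathrm{KL}(P_\theta\|Q)\le12\,n_L\|r_\theta-1/2\|_u^2/B^*\le m/4.$$

Let $\mathcal E=\{v_\theta(T)<1/K\}$. If $O$ were drawn from $Q$ independently of $\theta$, then $\mathcal E$ would have probability at most $e^{-m}$ by (ii). The data processing inequality therefore gives $m\,\mathbb P(\mathcal E)-\log2\le m/4$. As $m\ge3$, we obtain $\mathbb P(\mathcal E)\le1/2$.

*Step 4: the planner errs.* Condition on $(\theta,O)$ outside $\mathcal E$, and take a start state $s$ absent from the labeled data. Its destinations and its permutation retain their original law given $\theta$.

We have $z_{s,0}\notin T$ with probability at least $1/2$. Independently, some $z_{s,j}$ with $j\ge1$ lies in $T$ with probability at least $1-(1-1/K)^K\ge1/2$. Condition on destinations for which both events occur, and fix such a $j$. Then $\widetilde R(z_{s,j})\ge\widetilde R(z_{s,0})$.

The planner gives an action $a$ leading to $z$ the score $\widetilde R(s,a)+\gamma\widetilde R(z)/(1-\gamma)$. Pair each permutation with the one that exchanges the destinations of $a=\sigma_s(0)$ and $a'=\sigma_s(j)$. Suppose the planner correctly selects $a$ under the first. The exchange does not lower the score of $a$ and does not raise that of $a'$. Hence $a$ is still preferred to $a'$, which is now the optimal action. So the planner errs for at least half of the permutations. Given $(\theta,O)$ outside $\mathcal E$, it thus errs at $s$ with probability at least $1/8$.

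*Step 5: conclusion.* At least $M-n_L$ start states are absent from the labeled data. The regret averaged over the random instance is therefore at least $\gamma\Delta(1-n_L/M)/16$. Instances outside $\mathcal G$ contribute at most $\mathbb P(\mathcal G^c)$. Choose $M$ large, independently of the labeler and of $n_U$. Then some instance in $\mathcal G$ has regret at least $\gamma\Delta/20$.

If the labeler ignores $\mathcal U$, replace $d_U$ in that instance with the visitation distribution of the uniformly random policy. The regret is unchanged. Each trajectory involves only one decision, so $d^\pi\le(K+1)d_U\le2(K+1)d_D$. $\square$

### A.5 Proof of Theorem 3

**Parts (a) and (c).** Condition (ii) asks that the supports of the $v_\theta$ form an averaging sampler in the sense of Zuckerman (1997). We obtain one by the usual random construction.

In both parts $N\ge2^{18}$, so $m=\lfloor\frac14\log N\rfloor\ge3$. Let $b$ be a positive multiple of four with $b\le\sqrt N/32$. Set $Z=\{1,\dots,64m\}\times\{1,\dots,b\}$, $\Theta=\{1,\dots,N\}$ and $K=8$. Independently for each $\theta$, form $D_\theta\subset Z$ by choosing one point uniformly and independently from each of the $64m$ rows. Let $v_\theta$ be uniform on $D_\theta$, and let $u_\theta$ be uniform on its complement.

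Fix $T$ with $u(T)=1/4$. Then $v_\theta(T)$ is an average of $64m$ independent indicators and has mean $1/4$. Hoeffding's inequality gives $\mathbb P\{v_\theta(T)<1/8\}\le e^{-2m}$. Put $j=\lceil e^{-m}N\rceil$. The probability that at least $j$ indices have this property is at most
$$(eN/j)^je^{-2mj}\le e^{(1-m)j}\le e^{-j}.$$
There are at most $2^{64mb}$ sets $T$, and $j\ge e^m\sqrt N\ge64mb$. By the union bound, some choice of the sets $D_\theta$ satisfies (ii). Fix it, and define
$$r_\theta=\tfrac12-\Delta\,\mathbb I_{D_\theta},\qquad\Delta=\min\Big\{\tfrac12,\sqrt{B^*bm/(48n_L)}\Big\}.$$
Condition (i) holds with $\kappa=b$. Condition (iii) holds because $\|r_\theta-1/2\|_u^2=\Delta^2/b$.

For (a), take $b=4\lfloor B/256\rfloor$. Then $B/128\le b\le B/64\le\sqrt N/32$ and $4(3+8b)\le B$. For (c), take $b=4\lfloor\sqrt N/128\rfloor\ge\sqrt N/64$, and note that $2(K+1)=18$. Since $m\ge\frac18\log N$ and $\gamma\ge1/2$, Lemma 2 gives both claims.

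**Part (b).** We use the following consequence of reverse hypercontractivity (Mossel et al., 2006, Theorem 3.4). Let $\theta$ be uniform on $\{-1,1\}^k$, and let $0<\varrho<1$. Given $\theta$, let $z\in\{-1,1\}^k$ have independent coordinates with means $\varrho\theta_i$. If subsets $S$ and $T$ of the cube have densities $e^{-\beta^2/2}$ and $e^{-\alpha^2/2}$, with $\alpha,\beta\ge0$, then
$$\mathbb P(\theta\in S,\ z\in T)\ge\exp\Big\{-\frac{\alpha^2+2\varrho\alpha\beta+\beta^2}{2(1-\varrho^2)}\Big\}.\tag{5}$$

Set $k=p-1$, $t^2=\min\{\frac12\log B,\,k/4\}$ and $\varrho=t/\sqrt k\le1/2$. Choose $C_0$ so that $t\ge9$. Let $Z=\Theta=\{-1,1\}^k$ and $m=k/48\ge3$, and define
$$r_\theta(z)=\tfrac12-\tau\,\theta^\top z,\qquad\tau=\tfrac1{48}\sqrt{B^*/n_L}.$$
These rewards lie in $[0,1]$ because $n_L\ge B^*p^2$. Their extensions are linear in the features $g=(1,z)$ on $Z$ and $g=(1,0)$ elsewhere. Condition (iii) holds because $\|r_\theta-1/2\|_u^2=\tau^2k$.

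Let $\nu_\theta(z)=u(z)\prod_i(1+\varrho\theta_iz_i)$ be the conditional law of $z$ in (5). Let
$$D_\theta=\{z:|\theta^\top z-t\sqrt k|\le t\sqrt k/2\}.$$
Hoeffding's inequality gives $\nu_\theta(D_\theta^c)\le2e^{-t^2/8}\le1/2$. Define $v_\theta=\nu_\theta(\cdot\mid D_\theta)$ and $u_\theta=u(\cdot\mid\theta^\top z\le0)$. Since $\nu_\theta(z)\le u(z)e^{\varrho\theta^\top z}$, condition (i) holds with $\kappa=2e^{3t^2/2}$ and $\Delta=\tau t\sqrt k/2$.

We verify (ii) with $K=\lceil e^{t^2/8}\rceil$. Suppose that $u(T)=1/4$ and that $S=\{\theta:v_\theta(T)<1/K\}$ has density greater than $e^{-m}$. In (5), we then have $\alpha^2=2\log4$ and $\varrho^2\beta^2<t^2/24$. Dividing (5) by the density of $S$ gives
$$\mathbb P(z\in T\mid\theta\in S)\ge\exp\Big\{-\frac{(\alpha+\varrho\beta)^2}{2(1-\varrho^2)}\Big\}\ge\exp\{-\tfrac43(\alpha^2+\varrho^2\beta^2)\}\ge\frac{e^{-t^2/18}}{41}.$$
On the other hand, every $\theta\in S$ has $\nu_\theta(T)\le v_\theta(T)+\nu_\theta(D_\theta^c)\le3e^{-t^2/8}$. Together these imply $e^{5t^2/72}\le123$, which is false for $t\ge9$. So (ii) holds.

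Finally, $4(3+K\kappa)\le12+16e^{13t^2/8}\le e^{2t^2}\le B$. Lemma 2 gives regret at least $\gamma\tau t\sqrt k/40$, which has the claimed order. $\square$

### A.6 Proof of Theorem 4

By construction, $\langle d_L,V\rangle\le2\delta^q$ and $\langle d_L,|\psi|^q/V\rangle\le1$. By (4) and the condition on $n_U$, we have $\mathbb E\langle d_U,|\psi|^q/V\rangle\le2/\log2\le3$. Hence $\mathbb E\langle d_D,|\psi|^q/V\rangle\le3$.

Let $\Gamma=(BV/\Lambda)^{1/(q-1)}$ be the penalty. As $q\ge2$, Jensen's inequality and Assumption 1(a) give
$$\langle d^*,|\psi|+\Gamma\rangle\le(B^*)^{1/q}\delta+(2B^*B\delta^q/\Lambda)^{1/(q-1)}\le3\Lambda.$$
Moreover, $\widetilde R-R\le(\psi-\Gamma)_+\le|\psi|^q/\Gamma^{q-1}=\Lambda|\psi|^q/(BV)$. Thus $\mathbb E\langle\widehat d,\widetilde R-R\rangle\le3\Lambda$, and (2) completes the proof. $\square$

For sharpness, consider the instances of Theorem 3(a). Every $r_\theta$ is at $L^q(d_L)$ distance $\delta=\Delta\{3/(B^*b)\}^{1/q}$ from $\widehat R=1/2$, and $b\ge B/128$. Every labeler therefore has worst-case regret at least a constant multiple of $(B^*B)^{1/q}\delta$.

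### A.7 The benchmark in Section 4.3

Suppose $\mathcal P$ is known. In the linear case, let $\mathcal F$ be the linear functions with values in $[0,1]$, and put $\varepsilon^2=p/n_L$. The bounds (3) then hold up to absolute constants, for the following reasons.

First, $\|\psi\|_{\mathcal L}^2=\|\Pi\xi\|^2/n_L$. Second, the linear functions bounded by one form a star-shaped class whose Rademacher complexity at $L^2(d_L)$ radius $r$ is at most $r\varepsilon$. For such a class, Theorem 14.1 of Wainwright (2019) states that, for $t\ge\varepsilon$, every member $h$ satisfies $|\|h\|_{\mathcal L}^2-\|h\|_{d_L}^2|\le\frac12\|h\|_{d_L}^2+\frac12t^2$ outside an event of probability $c_1e^{-c_2n_Lt^2}$. Integrating over $t$ gives $\mathbb E\,\Xi=O(\varepsilon^2)$.

In either case, let $\beta=\sqrt{B^*}/\varepsilon$, and let $\widehat\pi$ maximize $\min_{f\in\mathcal F}\{\langle d^\pi,f\rangle+\beta\|f-\widehat R\|_{\mathcal L}^2\}$. Let $f$ attain the minimum for $\pi^*$. Since $R$ is feasible in the minimum for $\widehat\pi$,
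$$\langle d^*-\widehat d,R\rangle\le\sqrt{B^*}\|f-R\|_{d_L}-\beta\|f-\widehat R\|_{\mathcal L}^2+\beta\|\psi\|_{\mathcal L}^2.$$
We have $\|f-R\|_{d_L}\le\sqrt2\|f-\widehat R\|_{\mathcal L}+\sqrt2\|\psi\|_{\mathcal L}+\sqrt\Xi$. So the right side is at most
$$\frac{B^*}{2\beta}+\sqrt{2B^*}\|\psi\|_{\mathcal L}+\sqrt{B^*\Xi}+\beta\|\psi\|_{\mathcal L}^2.$$
By (3), its mean is $O(\sqrt{B^*}\varepsilon)$. $\square$
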